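# Lerp or Slerp: Unanimous Prototype Mixing for Pluralistic Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized reward models such as PAL describe each user as a mixture of a few prototypes. A mixture should keep any preference on which its prototypes agree, but with a nonlinear encoder it can reverse one. We ask when *any* rule for mixing ideal points can respect unanimity. We answer this for every locally compact set of encodings in $\mathbb R^d$, with no smoothness, manifold or linear structure assumed. Apart from one-dimensional sets, ***there are exactly two possibilities: Euclidean distance with linear interpolation (lerp), and cosine similarity with spherical interpolation (slerp).*** Consequently, a ReLU encoder of rank at least two admits a unanimous rule only if its image is convex. If prototypes are mixed before an injective encoder, as in PAL-A, unanimity reduces its rankings to those of one affine layer followed by a normalization.

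## 1 Introduction

The PAL framework (Chen et al., 2025) personalizes a reward model by giving each user weights over $K$ shared prototypes. In PAL-A, a user's ideal point is a convex combination of prototypes, and a shared encoder $f$ is applied to both the ideal point and the items. The user prefers the item whose encoding is closer.

It is tempting to read such a user as a compromise between the prototypes. This reading can fail. Take the ReLU network $f(x_1,x_2)=(x_1,|x_2|)$ and the prototypes $(0,3)$ and $(0,-3)$. Both prefer the item $(0,2)$ to $(0,1)$, while their average prefers $(0,1)$.

One might hope to repair this by mixing differently, for example along geodesics of the encoder's image or with a learned interpolator. This suggests the following goal.

> **Goal:** Determine all encoders and all mixing rules for which a mixed user keeps every preference shared by the users being mixed.

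**Our Contributions.**

1. We give a **complete classification of unanimous mixing rules** beyond dimension one (Theorem 1). The set of encodings is either convex or an equivariant polynomial image of a spherically convex set, and the mixing paths are forced.
2. We derive **rigidity results for networks** (Corollary 2), both for arbitrary rules and for the rule used by PAL-A.
3. For PAL-A with ReLU or GELU encoders, we show that the failures are **strict reversals** of a shared preference (Proposition 3).

**Background.** Unanimity is the Pareto principle of social choice. It holds whenever utilities are averaged (Harsanyi, 1955). Requiring it along straight lines in a parameter space gives the *intermediate preferences* of Grandmont (1978). In our question no straight lines are given. They have to be recovered from the preferences.

## 2 Unanimous Mixing of Prototypes

As in Section 4.1 of Chen et al. (2025), we absorb the context into the item. Let $X\subset\mathbb R^d$ be the set of possible encodings, for example $X=f(\Omega)$ for an input domain $\Omega\subset\mathbb R^D$. Items and ideal points both lie in $X$. Write $|\cdot|$ for the Euclidean norm and

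$$\Delta_{xy}(a):=|a-y|^2-|a-x|^2 .$$

User $a$ strictly prefers $x$ to $y$ if $\Delta_{xy}(a)>0$, and is indifferent if $\Delta_{xy}(a)=0$. Only signs matter, so each user may have their own link function.

**Compromises.** For $a\ne b$ in $X$, a point $c\in X\setminus\{a,b\}$ is a *compromise* of $a$ and $b$ if, for all $x,y\in X$,

$$\Delta_{xy}(a)\ge0\ \text{ and }\ \Delta_{xy}(b)\ge0\quad\Longrightarrow\quad\Delta_{xy}(c)\ge0, \tag{1}$$

with a strict conclusion whenever either premise is strict. We call $X$ a *curve* if, among any three distinct points, one is a compromise of the other two.

**Mixing rules.** A *mixing rule* assigns to each pair $a\ne b$ a continuous path in $X$ from $a$ to $b$, indexed by the mixing weight. The path may depend on its endpoints in any way. The rule is *unanimous* if every point of the path other than $a$ and $b$ is a compromise of them.

PAL-A uses the rule $t\mapsto f((1-t)p+tp')$ for inputs $p,p'$. Averaging the encodings instead always satisfies (1), but the average need not be the encoding of any input.

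## 3 Theoretical Guarantees

All proofs are in Appendix A.

### 3.1 Arbitrary mixing rules

Call $C\subset\mathbb S^n$ *spherically convex* if it has no antipodal pair and contains the shorter great-circle arc between any two of its points.

**Theorem 1.** *(Lerp or slerp) Let $X\subset\mathbb R^d$ be locally compact and not a curve. Then $X$ admits a unanimous mixing rule if and only if one of the following holds.*

* ***(E)*** *$X$ is convex.*
* ***(S)*** *There are $n\ge2$, a spherically convex $C\subset\mathbb S^n$ with nonempty interior, and a polynomial map $\iota:\mathbb S^n\to\mathbb R^d$ taking $C$ homeomorphically onto $X$, such that*
$$|\iota(u)-\iota(v)|^2=q(\langle u,v\rangle)\qquad\text{for all }u,v\in\mathbb S^n,$$
*where $q$ is strictly decreasing on the inner products that occur in $C$.*

*Every unanimous rule follows straight lines in case (E), and images of great-circle arcs in case (S).*

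The local compactness assumption holds for every continuous encoder on a compact domain. The two cases match the two similarity measures in PAL. Case (E) ranks by Euclidean distance and averages encodings. Case (S) ranks by cosine similarity and averages unit vectors before renormalizing, which gives the rankings of PAL-B. The map $\iota$ need not be linear: take $\iota(u)=uu^\top$ on a small cap.

**Sharpness.** Three features of the statement cannot be dropped.

* *Curves are not rigid.* Any $C^1$ arc whose tangents have positive pairwise inner products is unanimous, since each $\Delta_{xy}$ with $x\ne y$ is strictly monotone along it.
* *The strict clause is needed.* On three orthogonal unit segments leaving the origin, each $\Delta_{xy}$ is weakly monotone along every arc. So this tripod satisfies (1) without the strict clause.
* *The latent dimension must be finite.* Hyperbolic distance is the squared distance of an embedding into Hilbert space (Faraut & Harzallah, 1974), and its geodesics are unanimous.

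### 3.2 Consequences for networks

**Corollary 2.** *(Rigidity of encoders) Let $\Omega\subset\mathbb R^D$, $D\ge2$, be compact and convex with nonempty interior, and let $f:\Omega\to\mathbb R^d$ be continuous.*

1. *If $f$ is affine of rank at least two on some open set, then $f(\Omega)$ admits a unanimous rule if and only if it is convex.*
2. *If $f$ is injective and the PAL-A rule is unanimous, then*
$$f(x)=\frac{Ax+b}{\langle w,x\rangle+w_0}\qquad\text{or}\qquad f(x)=\iota\!\left(\frac{Ax+b}{|Ax+b|}\right),$$
*with nonvanishing denominators and $\iota$ as in (S).*

In part 2 the rankings are determined by $O(D^2)$ shared parameters, whatever the depth or width of the network. This is the same order as in the linear model analyzed by Chen et al. (2025).

Unanimity could in principle fail only through ties. Say that PAL-A has a *reversal* if two inputs both strictly prefer $x$ to $y$ while a convex combination of them strictly prefers $y$. A reversal survives small perturbations of all the points involved.

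**Proposition 3.** *(Strict reversals) Let $\Omega$ be open and convex, and suppose PAL-A has no reversal on $\Omega$.*

1. *If $f$ is continuous and piecewise affine with finitely many pieces, one of rank at least two, then $f$ is affine.*
2. *If $f$ is real-analytic, as a GELU network is, then the PAL-A rule is unanimous.*

## 4 Related Work

**Unanimity in alignment.** Ge et al. (2024) and Hollender & Kraiczy (2026) study whether a single reward fitted to many annotators is Pareto optimal. Our question concerns the model class, before any fitting. Blair et al. (2026) report that a shared MLP performs worse than a shared linear map in an ideal point scorer, which they attribute to overfitting.

**Flat bisectors.** The closest earlier result is the bisector theorem of Busemann (1955). Among his G-spaces, flat bisectors characterize Euclidean, spherical and hyperbolic geometry. Beem (1976) proves a Finsler version. These results start from a distance that is additive along extendable geodesics. Distance between encodings is generally not additive along any path in $X$, and Lemmas A.2 and A.3 derive the missing structure from (1). The reflection argument in Lemma A.4 then follows Busemann's strategy. Beals et al. (1968) also obtain additive segments from ordinal data, but they postulate that segments add consistently, which we prove.

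**Other ingredients.** Curves whose chords depend only on arc length go back to von Neumann & Schoenberg (1941). Smooth submanifolds with congruent geodesics of this kind are called helical (Sakamoto, 1982; Verheyen, 1985). That the two surviving geometries have flat bisectors is classical; see Nielsen et al. (2016) for metric learning and Friedman (1983) for the analogous quadratic and spherical scoring rules.

## 5 Conclusions

Outside dimension one, a mixed user who keeps all shared preferences must be a linear or spherical average in latent coordinates. An expressive encoder should therefore be applied before prototypes are mixed, as in PAL-B, if mixtures are to be read as compromises.

Our analysis requires ideal points to be admissible items, and it requires exact unanimity over all pairs. It does not cover comparisons restricted to a common prompt, and it does not bound how often a trained model reverses a preference. We leave both questions open.

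## References

* S. Artstein-Avidan, D. Florentin, V. Milman. Order isomorphisms on convex functions in windows. *Lecture Notes in Math.* 2050, 2012.
* R. Beals, D. Krantz, A. Tversky. Foundations of multidimensional scaling. *Psychol. Rev.* 75, 1968.
* J. Beem. Characterizing Finsler spaces which are pseudo-Riemannian of constant curvature. *Pacific J. Math.* 64, 1976.
* C. Blair, A. Procaccia, M. Tambe. Embeddings for preferences, not semantics. arXiv:2605.08360, 2026.
* H. Busemann. *The Geometry of Geodesics.* Academic Press, 1955.
* D. Chen, Y. Chen, A. Rege, Z. Wang, R. K. Vinayak. PAL: Sample-efficient personalized reward modeling for pluralistic alignment. *ICLR*, 2025.
* A. Daniilidis, G. David, E. Durand-Cartagena, A. Lemenant. Rectifiability of self-contracted curves in the Euclidean space and applications. *J. Geom. Anal.* 25, 2015.
* J. Faraut, K. Harzallah. Distances hilbertiennes invariantes sur un espace homogène. *Ann. Inst. Fourier* 24, 1974.
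* D. Friedman. Effective scoring rules for probabilistic forecasts. *Management Sci.* 29, 1983.
* L. Ge et al. Axioms for AI alignment from human feedback. *NeurIPS*, 2024.
* J.-M. Grandmont. Intermediate preferences and the majority rule. *Econometrica* 46, 1978.
* J. Harsanyi. Cardinal welfare, individualistic ethics, and interpersonal comparisons of utility. *J. Polit. Econ.* 63, 1955.
* A. Hollender, S. Kraiczy. Enforcing axioms for AI alignment under loss-based rules. arXiv:2611.13369, 2026.
* P. Manselli, C. Pucci. Maximum length of steepest descent curves for quasi-convex functions. *Geom. Dedicata* 38, 1991.
* F. Nielsen, B. Muzellec, R. Nock. Large margin nearest neighbor classification using curved Mahalanobis distances. arXiv:1609.07082, 2016.
* K. Sakamoto. Helical immersions into a unit sphere. *Math. Ann.* 261, 1982.
* P. Verheyen. Submanifolds with geodesic normal sections are helical. *Rend. Sem. Mat. Univ. Politec. Torino* 43, 1985.
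* J. von Neumann, I. Schoenberg. Fourier integrals and metric geometry. *Trans. AMS* 50, 1941.

## A Proofs

**Additional notation.** Let $(a,b)$ be the set of compromises of $a$ and $b$. We call $[a,b]:=(a,b)\cup\{a,b\}$ a *segment*, and put $[a,a]=\{a\}$. Segments are not assumed to be straight.

For $x\ne y$, the *bisector* is $B(x,y):=\{a\in X:\Delta_{xy}(a)=0\}$. Its two *sides* are the sets where $\Delta_{xy}$ is positive or negative. Let $E$ be the affine hull of $X$.

For $c\in(a,b)$ and any pair of items, (1) gives two sign rules:

* **(R1)** If $a$ is indifferent, then $c$ and $b$ have the same preference.
* **(R2)** If $c$ is indifferent, then $a$ and $b$ are both indifferent or have opposite strict preferences.

### A.1 Proof of Theorem 1

**Sufficiency.** In case (E), $\Delta_{xy}$ is affine. In case (S), the preference of $\iota(u)$ between $\iota(v)$ and $\iota(v')$ is the sign of $\langle u,v-v'\rangle$, and an interior point of an arc is a positive combination of its endpoints.

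**Necessity.** We use the lemmas of Section A.2. Lemma A.2 gives a dense, connected, open $n$-manifold $U\subset X$ with $n\ge2$. Lemma A.5 gives a Euclidean, spherical or hyperbolic $n$-space $\mathbb M$ and a smooth Riemannian isometry $\iota$ from a ball around some $o\in\mathbb M$ onto an open subset of $U$, with

$$|\iota(u)-\iota(v)|^2=\varphi(\operatorname{dist}(u,v)).$$

Let $g$ be an isometry of $\mathbb M$ near the identity. The map $\iota(u)\mapsto\iota(gu)$, for $u$ near $o$, preserves Euclidean distances. Open subsets of $U$ affinely span $E$ (Lemma A.3), so this map extends to a unique isometry $\varrho(g)$ of $E$. Thus $\varrho$ is a smooth local homomorphism. Its linear part induces a Lie algebra homomorphism $\theta$ into the skew-symmetric matrices.

*Hyperbolic case.* The algebra $\mathfrak{so}(n,1)$ is simple and noncompact, so $\theta=0$. Then $\varrho$ takes values in the abelian group of translations, so it is trivial. This makes $\iota$ constant near $o$, which is impossible.

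*Euclidean case.* For an infinitesimal rotation $R$ and translations $v,w$,
$$\operatorname{tr}\big(\theta([R,v])\,\theta(w)\big)=\operatorname{tr}\big(\theta(R)\,[\theta(v),\theta(w)]\big)=0 .$$
Since $n\ge2$, the brackets $[R,v]$ span the translations. Hence $\operatorname{tr}(\theta(w)^2)=0$, and $\theta(w)=0$.

So translations act as translations, $\iota$ is affine near $o$, and $\varphi(s)=s^2$ for small $s$. By Lemma A.3, all segments in $U$ are straight. By density and Lemma A.1(d), all segments are straight. This gives (E).

*Spherical case.* Rescale so that $\mathbb M=\mathbb S^n$. The local homomorphism extends to the simply connected group $\mathrm{Spin}(n+1)$. The stabilizer of $o$ is connected, so it fixes $\iota(o)$. Therefore $\iota(go):=\varrho(g)\iota(o)$ extends the germ of $\iota$ to an equivariant map on $\mathbb S^n$.

This map is a Riemannian covering of the compact orbit $Y:=\iota(\mathbb S^n)$. Equivariance gives $|\iota(u)-\iota(v)|^2=q(\langle u,v\rangle)$ for some $q$. The coordinates of $\iota$ and the constants span a finite-dimensional rotation-invariant space. They are therefore finite sums of spherical harmonics, and $\iota$ is polynomial.

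For $x\in X$, the set $[\iota(o),x]\setminus\{x\}$ lies in $U$, so it is an analytic unit-speed curve. It starts as the image of a great circle, and hence remains so. Thus $X\subset Y$. By invariance of domain $U$ is open in $Y$, so segments in $U$ are geodesics of $Y$.

The space $X$ is contractible by Lemma A.1. Its inclusion in $Y$ therefore lifts to a continuous $T:X\to\mathbb S^n$ with $\iota\circ T=\mathrm{id}$. Put $C=T(X)$, which contains the open set $T(U)$.

The map $T$ sends segments in $U$ to great-circle arcs. These have length at most $\pi$, because distance from an endpoint increases along a segment while $q(\cos s)$ is symmetric about $s=\pi$. By density and Lemma A.1(d), the same holds for every segment. The same monotonicity shows that $q$ is strictly decreasing on the inner products in $C$.

Finally, suppose $Ta=-Tb$. Choose $z\notin[a,b]$, and $c\in(a,b)$ with $\langle Tc,Ta\rangle=\langle Tz,Ta\rangle$. Both $a$ and $b$ are indifferent between $c$ and $z$. Then so is $c$, which is absurd. This gives (S).

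The statement about rules follows from Lemma A.1(a). $\square$

### A.2 Key Lemmas

Throughout this section, $X$ is locally compact and has a unanimous mixing rule.

**Lemma A.1.** *(Segments)*

* *(a) The segment $[a,b]$ is the image of the mixing path. It is an arc, parametrized by distance from $a$. For $c,e\in[a,b]$, the segment $[c,e]$ is the corresponding subarc.*
* *(b) If $c\in(a,b)\cap(a,b')$, then one of $[a,b]$ and $[a,b']$ contains the other.*
* *(c) A bisector containing two points of a segment contains the whole segment. Its sides are the components of its complement. No bisector properly contains another.*
* *(d) If $a_k\to a$ and $b_k\to b$ in $X$, and $c_k\in[a_k,b_k]$, then $\operatorname{dist}(c_k,[a,b])\to0$.*

*Consequently, the point $\kappa^a_\lambda(z)\in[a,z]$ at distance $\lambda|z-a|$ from $a$ is continuous in $(a,z,\lambda)\in X^2\times[0,1]$, and is injective in $z$ when $\lambda>0$.*

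*Proof.* (a) If $c,c'\in(a,b)$ are equidistant from $a$, then (R1) gives them the same preference between $c$ and $c'$. So $c=c'$. Also $|c-a|<|b-a|$, since otherwise $a$ and $b$, and hence $c$, would weakly prefer $b$ to $c$.

Thus $|\cdot-a|$ injects $[a,b]$ into $[0,|b-a|]$. The mixing path already attains all these values, so its compact image is $[a,b]$. By (1), $[c,e]\subset[a,b]$, and an arc inside an arc is a subarc.

(b) Shorten one segment so that $|b-c|=|b'-c|$. If $b\ne b'$, then (R2) makes $a$ strictly prefer each of $b,b'$ to the other.

(c) The first claim follows from (a), (R1) and (R2). Each side is open and contains the segments between its points, which gives the second.

Suppose a bisector $H'$ contains a bisector $H$ and a point $w\notin H$. Every segment from $w$ to the opposite side of $H$ crosses $H$, so $H'$ contains that side. Repeating the argument gives $H'=X$, which is impossible.

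(d) Suppose not. By connectedness, along a subsequence we may choose $c_k$ at a fixed small positive distance from $[a,b]$. By local compactness we may assume $c_k\to c\in X\setminus[a,b]$.

Since $0<|c-a|\le|b-a|$, some $e\in[a,b]$ has $|e-a|=|c-a|$. By (R1), or because $e=b$, the user $b$ strictly prefers $e$ to $c$. After moving $e$ slightly towards $a$, both $a$ and $b$ strictly prefer $e$ to $c$. For large $k$, both $a_k$ and $b_k$ then strictly prefer $e$ to $c_k$. So does $c_k$, which is absurd. $\square$

**Lemma A.2.** *(Interior points) Suppose $X$ is not a curve. For some $n\ge2$, the set $U$ of points with a neighborhood homeomorphic to $\mathbb R^n$ is nonempty. For $p\in U$ and $x\in X$ we have $[p,x]\setminus\{x\}\subset U$, so $U$ is dense and connected. A segment ending at $c\in U$ can be prolonged beyond $c$ by a distance that is locally uniform in $c$.*

*Proof.* Invariance of domain has the following consequence.

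$(*)$ If $Z\subset X$ is open, and $i:\mathbb R^n\to Z$ and $j:Z\to\mathbb R^n$ are continuous injections, then $i$ is an open embedding.

Indeed, $i(W)=j^{-1}(j(i(W)))$ is open for every open $W$.

We first find a chart, allowing any $n\ge0$, by induction on $\dim E$. A single point has $n=0$. Otherwise take $H=B(x,y)$. It is nonempty and locally compact, inherits a unanimous rule, and has a smaller affine hull. So it has an open subset $O\cong\mathbb R^{n-1}$ for some $n$.

For $z$ with $\Delta_{xy}(z)\ge0$, let $h(z)$ be the unique point of $[y,z]\cap H$. It is continuous by Lemma A.1(d). By Lemma A.1(b), the map $z\mapsto(h(z),|z-y|)$ injects the open set
$$Z=\{z:\Delta_{xy}(z)>0,\ h(z)\in O\}$$
into $\mathbb R^n$. Likewise $(o,\lambda)\mapsto\kappa^x_\lambda(o)$ is injective on $O\times(0,1)$. For each $o$, it lands in $Z$ when $\lambda$ is near $1$. Now $(*)$ gives a chart.

Let $p\in U$. For small $\lambda$, the map $\kappa^p_\lambda$ injects any given bounded subset of $X$ into a chart around $p$. Applying $(*)$ to the restriction of $\kappa^x_{\lambda'}$ to a bounded chart around $p$, for $0<\lambda'\le1$, gives $[p,x]\setminus\{x\}\subset U$.

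If $n\le1$, any three points and the segments between them inject continuously into $\mathbb R$. The middle point then lies on the segment joining the other two, so $X$ is a curve. Hence $n\ge2$.

Let $c\in U$ and $x\ne c$. As $\lambda\uparrow1$, the map $\kappa^x_\lambda$ tends uniformly to the identity on a closed coordinate ball around $c$. By Brouwer degree, its image eventually contains $c$. So $[x,c]$ can be prolonged.

Now take a closed ball of $X$ around $c$ that is a compact subset of $U$. The set $\{z:c\in[x,z]\}$ is closed by Lemma A.1(d). If it lay in this ball, it would have a point farthest from $x$, and we could prolong again. So the prolongations leave the ball. $\square$

From now on $X$ is not a curve. The next arguments are local: we work near a point of $U$, with lengths small enough for all prolongations to exist. The point at a prescribed distance on a prolongation is unique by Lemma A.1(b). It varies continuously, by compactness and Lemma A.1(d).

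**Lemma A.3.** *(Addition law) Near each point of $U$, every segment $[x,y]$ has finite length $\delta(x,y)$, and:*

* *(a) $|x-y|^2=\varphi(\delta(x,y))$ for a strictly increasing function $\varphi$.*
* *(b) $\delta(x,y)\le\delta(x,c)+\delta(c,y)$, with equality exactly when $c\in[x,y]$.*
* *(c) Unit-speed parametrizations of segments are analytic.*

*Moreover, the germ of $\varphi$ at $0$ is the same throughout $U$, segments in $U$ are locally shortest paths, and every nonempty open subset of $U$ affinely spans $E$.*

*Proof.* By (R2),

$$c\in(x,y),\quad |x'-c|=|x-c|,\quad x'\ne x\quad\Longrightarrow\quad|x'-y|<|x-y|. \tag{2}$$

**Step 1: addition at a fixed point.** Fix $c$ and small $s,t>0$. For $x$ on the sphere $\Sigma=\{x\in X:|x-c|=s\}$, prolong $[x,c]$ to the point $y$ at distance $t$ from $c$. We claim that $|x-y|$ does not depend on $x$.

Take $x,x'\in\Sigma$ with $c\notin[x,x']$, and let $z_\alpha$ traverse $[x,x']$. Let $x_\alpha\in\Sigma$ be the point on $[c,z_\alpha]$ or its prolongation, and let $y_\alpha$ be the corresponding point beyond $c$.

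Consider parameters $\alpha_1<\alpha_2<\alpha_3$, abbreviated $1,2,3$, with $x_1\ne x_2$. The user $c$ is indifferent between $x_1$ and $x_2$. By (R1), $z_i$ and $x_i$ therefore agree on this pair. Thus $z_1$ strictly prefers $x_1$, and $z_2$ strictly prefers $x_2$. Since $z_2\in(z_1,z_3)$, the user $z_3$ must prefer $x_2$. Hence
$$|x_3-x_2|\le|x_3-x_1|,$$
which also holds when $x_1=x_2$. By Lemma A.6, the path $x_\alpha$ has finite length.

Put $h_\alpha=|x_\alpha-y_\alpha|^2$. By (2), both $|x_\alpha-y_\beta|^2$ and $|x_\beta-y_\alpha|^2$ are at most $\min(h_\alpha,h_\beta)$. Therefore

$$|h_\alpha-h_\beta|\le h_\alpha+h_\beta-|x_\alpha-y_\beta|^2-|x_\beta-y_\alpha|^2=-2\langle x_\alpha-x_\beta,\;y_\alpha-y_\beta\rangle .$$

Sum this over a fine partition. The increments of $x_\alpha$ have bounded total length, and those of $y_\alpha$ tend uniformly to zero. So $h_\alpha$ is constant.

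If $c\in[x,x']$, pass through a third point of $\Sigma$, which exists because $n\ge2$. This proves the claim, and also shows that $\Sigma$ is path-connected.

Write $s\oplus_c t$ for the common value of $|x-y|$. It is continuous and strictly increasing in each argument, since all its values are attained along one segment.

**Step 2: independence of the point.** Fix small $r,r'$ and $0<s<\min(r,r')$. Given $x,c$ with $|x-c|=s$, prolong twice to obtain points $w,x,c,y$, in this order on a segment, with $|w-c|=r$ and $|x-y|=r'$. Then

$$|w-y|=F_c(s,r,r'):=r\oplus_c t,\qquad\text{where $t$ solves } s\oplus_c t=r'.$$

Reading the segment backwards gives $F_c(s,r,r')=F_x(s,r',r)$. So $F_c(s,r,r')=F_{c'}(s,r,r')$ whenever some $x$ is at distance $s$ from both $c$ and $c'$.

Such an $x$ exists if $0<|c-c'|<s$. Indeed, the two prolongations of $[c,c']$ meet the connected sphere $\Sigma$ at distances from $c'$ that are respectively smaller and larger than $s$.

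Thus $F_c(s,r,r')$ is locally constant in $c$. It is therefore constant on a fixed connected neighborhood, which does not depend on $s$. Since $|t-r'|\le s$, letting $s\to0$ shows that $r\oplus_c r'$ is independent of $c$.

**Step 3: lengths.** For $p\in[a,p']$, the equation $|a-p|\oplus|p-p'|=|a-p'|$ determines $|p-p'|$. Hence two segments whose endpoints are equally far apart are congruent. Segments have finite length by Lemmas A.1(a) and A.6, and (a) follows.

For (b), compare $x$ with the point at the same distance from $c$ on the prolongation of $[y,c]$, and apply (2).

**Step 4: analyticity.** Extend $\varphi$ evenly. Let $\gamma$ be a short unit-speed segment, translated so that $\gamma(0)=0$. Then

$$\varphi(s-t)=|\gamma(s)|^2+|\gamma(t)|^2-2\langle\gamma(s),\gamma(t)\rangle. \tag{3}$$

Integrate against a smooth compactly supported $\eta(t)$ with $\int\eta=0$. The left side becomes smooth in $s$, so $\langle\gamma(s),\int\eta\gamma\rangle$ is smooth. The vectors $\int\eta\gamma$ span the linear hull of $\gamma$. Hence $\gamma$ and $\varphi$ are smooth.

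By (3), the small translates of $\varphi$ lie in a fixed finite-dimensional space of functions. So do all derivatives of $\varphi$. Thus $\varphi$ solves a linear differential equation with constant coefficients, and is analytic near $0$. The identity $2\langle\gamma(s),\gamma(t)\rangle=\varphi(s)+\varphi(t)-\varphi(s-t)$ now gives (c).

The germ of $\varphi$ is locally constant on the connected set $U$, so it is constant. Since $\varphi(s)=s^2+o(s^2)$, path lengths measured with $\delta$ equal Euclidean lengths. By (b), short segments are then shortest paths.

Finally, suppose an affine function vanishes on a neighborhood of $p$ in $U$. By analyticity it vanishes on every $[p,x]$, and hence on $X$. $\square$

**Lemma A.4.** *(Reflections) For $c\in U$, let $V=\{x\in X:|x-c|\le\varepsilon\}$, where $\varepsilon$ is small, locally uniformly in $c$. For every bisector $H=B(p,p')$ through $c$, there is an isometry of $E$ that fixes $H$ pointwise and preserves $V$. It exchanges $p$ and $p'$ if they lie in $V$.*

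*Proof.* Call the point of $[x,y]\cap B(x,y)$ the *midpoint* of $[x,y]$. Suppose $[x,y]$ and $[a,b]$ have the same midpoint $m$. Then

$$a,b\in B(x,y)\quad\Longrightarrow\quad x,y\in B(a,b). \tag{4}$$

Indeed, the premise gives $\Delta_{ab}(x)=\Delta_{ab}(y)$, and (R2) at $m$ forces both to vanish.

It follows that *nested segments $[x',y']\subset[x,y]$ with the same midpoint $m\in U$ have the same bisector*. To see this, take $e\in B(x,y)\setminus\{m\}$ and prolong $[e,m]$. On this prolonged segment choose a short $[a,b]$ with midpoint $m$. By (4), $B(a,b)$ contains $x,y$, and hence $x',y'$. By (4) again, $B(x',y')$ contains $a,b$, and hence $e$. Lemma A.1(c) turns this inclusion into equality.

**Constructing the reflection.** For $z\in V\setminus H$, let $m$ be a nearest point of $H$. Prolong $[z,m]$ to a segment $[z,z']$ with midpoint $m$. We claim that $B(z,z')=H$.

Let $\gamma$ be a unit-speed segment in $H$ with interior point $\gamma(0)=m$, and let $\tau>0$ be small. Suppose $z$ strictly prefers $\gamma(\tau)$ to $\gamma(-\tau)$. For small $\eta>0$, it then strictly prefers $\gamma(\eta+\tau)$ to $\gamma(\eta-\tau)$. The nested pair $\gamma(2\eta),\gamma(0)$ has the same bisector and the same sides. So $z$ is closer to $\gamma(2\eta)$ than to $m$, a contradiction. The opposite preference is excluded in the same way.

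Thus $B(\gamma(\tau),\gamma(-\tau))$ contains $z$ and $m$, and hence $z'$. By (4), $\gamma\subset B(z,z')$. Such segments cover $H$, so the claim follows from Lemma A.1(c).

The point $z'$ is the only one with $B(z,z')=H$. A second such point $z''$ would give $H\subset B(z',z'')$, and hence equality. But $z'$ and $z''$ lie on the same side of $H$.

So $\sigma(z):=z'$ is an involution that preserves distances to all points of $H$. It exchanges the parts $V^+$ and $V^-$ of $V$ on the two sides of $H$.

**Extending it to an isometry.** Let $x\in V^+$ and $y\in V^-$, and let $m$ be the point of $[x,y]\cap H$. Then
$$\delta(x,y)=\delta(\sigma x,m)+\delta(m,\sigma y)\ge\delta(\sigma x,\sigma y).$$
Applying this also to $\sigma y,\sigma x$ gives equality. In particular, $m\in[\sigma x,\sigma y]$.

Take $c$ as the origin. We have shown that $\langle\sigma x,\sigma y\rangle=\langle x,y\rangle$ for $x\in V^+$ and $y\in V^-$. Both sets span $E$. So $\sigma$ agrees on $V^\pm$ with linear maps $S^\pm$.

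Let $\gamma$ be the unit-speed segment with midpoint $c$ that ends at $x\in V^+$. The equality case above and Lemma A.1(b) show that $\sigma\circ\gamma$, with $\sigma(c)=c$, is also a unit-speed segment. It is analytic, and equals $S^+\gamma$ on one half and $S^-\gamma$ on the other. Hence $S^+x=S^-x$.

Thus $S^+=S^-=:S$, and $S$ is orthogonal. For $h\in H$ we have $\langle Sx,h\rangle=\langle x,h\rangle$ on $V^+$, so $Sh=h$. $\square$

**Lemma A.5.** *(Constant curvature) Some nonempty open subset of $U$ is a smooth submanifold of $E$ with constant sectional curvature. Its Riemannian distance is locally $\delta$.*

*Proof.* Take $c$ and $V$ as in Lemma A.4. Let $G$ be the compact Lie group of isometries of $E$ that fix $c$ and preserve $V$. By Lemma A.4, it acts transitively on each sphere around $c$ in $V$. It preserves $\delta$, and hence maps segments from $c$ to segments from $c$.

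Let $\gamma:[0,\ell]\to V$ be a unit-speed segment from $c$ to distance $\varepsilon$. By Lemma A.1(b), all points $\gamma(t)$ with $t>0$ have the same stabilizer $G_0$. So $(g,t)\mapsto g\gamma(t)$ is a smooth homeomorphism from $G/G_0\times(0,\ell)$ onto an open subset $M$ of $X$. It is an immersion, because the orbits lie in spheres around $c$ and $\frac{d}{dt}|\gamma(t)-c|^2=\varphi'(t)>0$ for small $t>0$.

Thus $M$ is a smooth submanifold. By Lemma A.3, its short geodesics are exactly its short segments.

Fix $p\in M$ and a unit tangent vector $u$. The reflection in the bisector of $\exp_p(\pm\tau u)$, for small $\tau$, is a local Riemannian isometry whose differential sends $u$ to $-u$. Its fixed set contains the bisector, which disconnects every neighborhood of $p$. So the fixed subspace of the differential has codimension one, and the differential is the reflection in $u^\perp$.

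These reflections generate $O(n)$, so all sectional curvatures at $p$ agree. Nearby points are exchanged by reflections, so the common value is locally constant. $\square$

### A.3 Proofs of Corollary 2 and Proposition 3

*Proof of Corollary 2.* (1) Suppose a unanimous rule exists. The image contains a flat disc, and hence an equilateral triangle. By Lemma A.1(a) it is not a curve.

In the spherical case of Section A.1, the image lies in the compact analytic submanifold $Y$. If $Y$ contained a straight segment, it would contain the whole line, which is impossible. So (E) holds. The converse is immediate.

(2) By Lemma A.1(a), $f$ maps straight segments onto segments. So its image is not a curve. In case (E), apply Lemma A.7 to $f$, whose image is a convex set of dimension $D$.

In case (S), we have $n=D$, and the compact set $C$ lies in an open hemisphere. Central projection from that hemisphere sends arcs to straight segments. Apply Lemma A.7 to its composition with $(\iota|_C)^{-1}\circ f$, and undo the projection. $\square$

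*Proof of Proposition 3.* Here $a,x,y$ denote inputs, and $\Delta_{xy}(a)=|f(a)-f(y)|^2-|f(a)-f(x)|^2$.

Suppose the zero set of $\Delta_{xy}$ has empty interior, and let $P_{xy}=\{\Delta_{xy}>0\}$. Since there is no reversal, $\Delta_{xy}\ge0$ on the open set $(1-t)P_{xy}+tP_{xy}$. This set therefore lies in the closure of $P_{xy}$, so that closure, taken in $\Omega$, is convex. The same holds for $P_{yx}$, and the two closures have disjoint interiors. Hence there is an affine function $L_{xy}$ with

$$L_{xy}>0\ \text{ on }P_{xy},\qquad L_{xy}<0\ \text{ on }P_{yx}. \tag{5}$$

(1) Translate $f$ so that $f(x)=Ax$ on an open convex cell $R$, with $\operatorname{rank}A\ge2$. Fix one point $p_j$ in each open cell. For a dense set of pairs $x,y\in R$, all the values $\Delta_{xy}(p_j)$ are nonzero. Since $\Delta_{xy}$ is affine on each cell, (5) applies to these pairs.

Let $\Pi$ be the orthogonal projection onto the range of $A$, and put $m_{xy}(z)=|z-Ay|^2-|z-Ax|^2$. Comparing signs on $R$ shows that $L_{xy}(a)$ is a positive multiple of $m_{xy}(Aa)$. Also $\Delta_{xy}(a)=m_{xy}(\Pi f(a))$. By continuity,
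$$m_{xy}(Aa)\;m_{xy}(\Pi f(a))\ge0\qquad\text{for all }x,y\in R,\ a\in\Omega.$$

Suppose $Aa\ne\Pi f(a)$. Since the rank is at least two, some hyperplane in the range of $A$ strictly separates these two points and meets $A(R)$. That hyperplane is the zero set of some $m_{xy}$, a contradiction. So $\Pi f(a)=Aa$ everywhere.

The matrix $A'$ of any other cell therefore satisfies $\Pi A'=A$. It has rank at least two, and
$$\|A'\|_F^2=\|A\|_F^2+\|A'-A\|_F^2 .$$
Exchanging the roles of the two cells gives $A'=A$. By continuity, $f$ is affine.

(2) Now (5) applies whenever $f(x)\ne f(y)$. It suffices to show that $\Delta_{xy}$ and $L_{xy}$ have the same sign everywhere. By symmetry, we need only exclude $L_{xy}(a)>0$ with $\Delta_{xy}(a)=0$.

In that case $a$ lies in the convex hull of finitely many points of $P_{xy}$. These points remain in $P_{x'y}$ for $x'$ near $x$, so $\Delta_{x'y}(a)\ge0$. Thus $x$ is a local maximum of $|f(a)-f(\cdot)|^2$. Its value there is positive, because $f(x)\ne f(y)$.

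This function is nondecreasing along rays from $a$. Otherwise there would be a point $c$ between $a$ and some $z$ such that both $a$ and $z$ strictly prefer $z$ to $c$, which is a reversal. On the ray through $x$ the function is also analytic and nonconstant. So it is strictly increasing there, a contradiction. $\square$

### A.4 Auxiliary Lemmas

**Lemma A.6** (Daniilidis et al., 2015; see also Manselli & Pucci, 1991)**.** *Let $\gamma:[0,1]\to\mathbb R^d$ be continuous, with $|\gamma(t_3)-\gamma(t_2)|\le|\gamma(t_3)-\gamma(t_1)|$ whenever $t_1\le t_2\le t_3$. Then $\gamma$ has finite length.*

**Lemma A.7** (Local fundamental theorem of projective geometry; see Artstein-Avidan et al., 2012)**.** *Let $\Omega\subset\mathbb R^D$, $D\ge2$, be convex with nonempty interior. An injective continuous map $\Omega\to\mathbb R^D$ that sends straight segments onto straight segments has the form $x\mapsto(Ax+b)/(\langle w,x\rangle+w_0)$.*
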